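# Poisson-MNL Bandit without Traffic Counts: Nearly Optimal Assortment and Pricing from Sales Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson-MNL bandit, a retailer's assortment and prices affect both the number of visitors and what each visitor buys. Existing guarantees require every visitor to be counted, including those who buy nothing. We ask what is lost when only sales are recorded, so that traffic and conversion are confounded and the model need not be identifiable. We allow adversarial contexts and an unknown analytic market-expansion curve.

The answer depends on the assortment size $K$. If $K\ge2$, at most logarithmic factors are lost. Sales alone give regret $\tilde O(d\sqrt T)$, where $d$ is the total dimension of the traffic and choice parameters, and this rate cannot be improved even with traffic counts. The bound is independent of the catalog size and of $K$.

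If $K=1$, counts are valuable. With log-linear traffic, the sales-only minimax regret lies between $\tilde\Omega(d^{13/12}\sqrt T)$ and $\tilde O(d^{O(1)}\sqrt T)$. With market expansion, no bound of the latter form is possible.

## 1. Introduction

A retailer's assortment and prices determine how many customers come as well as what they buy. Cai et al. (2026) capture both effects by coupling a multinomial logit (MNL) choice model with Poisson arrivals whose log rate is linear in basis functions of the decision. Their policy has regret $\tilde O((d_x+d_z)\sqrt T)$, where $d_x$ and $d_z$ are the dimensions of the arrival and choice parameters. It fits the arrival model to visitor counts, and it fits the choice model to each visitor's choice, including the choice to leave without buying.

A point-of-sale system records only purchases. Missing no-purchase data is a classical difficulty in revenue management (Talluri and van Ryzin 2004), and decision-dependent traffic makes it worse. If sales rise after a price cut, the retailer cannot tell whether more people came or more of them bought. Writing $I$ for the inclusive value of the offer $(S,\mathbf p)$, the model we study has

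$$
\log\mathbb E[\text{units sold}]=\underbrace{\log\Lambda+\theta^\top x(S,\mathbf p)+f(I)}_{\text{traffic}}+\underbrace{\log\frac{e^I}{1+e^I}}_{\text{conversion}} .
$$

Here $f$ is a market-expansion curve, and $f=0$ gives the model of Cai et al. Only the sum of the two parts is reflected in the data. Randomizing decisions does not separate them, because both respond to the decision.

We determine when this confounding increases the order of regret. Write $d=d_x+d_z$. Our contributions are as follows.

1. **Traffic counts are unnecessary when two or more products are offered.** We give a sales-only policy with regret $O(d\sqrt T\log^2T)$ (Theorem 1). It needs no identifiability or eigenvalue condition, and it allows adversarial contexts, unknown price sensitivities and unknown $f$. A lower bound of order $d\sqrt T$ holds even with traffic counts and $f=0$ (Theorem 3).

2. **With one product and log-linear traffic, counts are worth a polynomial factor in $d$.** Sales alone give regret $\tilde O(d^{O(1)}\sqrt T)$ for every catalog size (Theorem 2). The exponent of $d$ must be at least $13/12$, whereas it is one with counts (Theorem 4(i)).

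3. **With one product and market expansion, counts change the exponent of $T$.** There are instances with $d=O(\log T)$ on which every sales-only policy has regret $\Omega(T^{0.69})$, while counts give $\tilde O(\sqrt T)$ (Theorem 4(ii)).

The first result rests on a simple observation. Traffic cancels from the ratio of two products' mean sales, so sales reveal utility differences. We show that log revenue has low rank as a function of the model and the decision, apart from a term that is *quadratic* in the error of these differences. About $d\sqrt T$ experiments control that term. The policy never has to learn the market size or the conversion rate.

### 1.1. Related Literature

**Dynamic assortment and pricing.** MNL bandit algorithms observe the choice of each arriving customer, including no-purchase (Agrawal et al. 2019, Chen et al. 2020, Lee and Oh 2024, Zhang et al. 2026). The censoring studied by Kim and Oh (2025) acts on a customer's preferences, and each arrival is still seen. The closest work is Cai et al. (2026), whose model we take as our starting point. We know of no earlier regret guarantee for MNL demand with hidden, decision-dependent traffic. Table 1 compares the results.

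**Table 1.** Regret bounds for a fixed base arrival rate $\Lambda$.

| Result | Counts observed | $K$ | Curve $f$ | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Cai et al. (2026) | yes | any | $0$ | $O(d\sqrt{T\log T})$ | $\Omega((d_z+\sqrt{d_x})\sqrt T)$ |
| Theorems 1, 3 | **no** | $\ge2$ | unknown | $\tilde O(d\sqrt T)$ | $\Omega(d\sqrt T)$ |
| Theorems 1, 3 | yes | $1$ | unknown | $\tilde O(d\sqrt T)$ | $\Omega(d\sqrt T)$ |
| Theorems 2, 4(i) | **no** | $1$ | $0$ | $\tilde O(d^{O(1)}\sqrt T)$ | $\tilde\Omega(d^{13/12}\sqrt T)$ |
| Theorem 4(ii) | **no** | $1$ | general | – | $\Omega(T^{0.69})$ with $d=O(\log T)$ |

**Unobserved no-purchases.** Talluri and van Ryzin (2004), Vulcano et al. (2012), Newman et al. (2014) and Abdallah and Vulcano (2021) estimate choice models offline from sales. The fact that sales shares determine utilities up to a common shift comes from this literature. Wang (2021) studies optimization and estimation when the market size depends on the total attraction of the offer, which motivates our curve $f$.

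**Bandits.** Our policy adds a probing step to Feel-Good Thompson sampling (Zhang 2022), and Lemma 1 adapts that paper's potential argument. Paying for informative decisions follows Russo and Van Roy (2018). Lemma 4 extends the rank inequality of Russo and Van Roy (2016), and it avoids the extra $\sqrt d$ factor that a worst-case treatment of the remainder would incur (Lattimore et al. 2020). Jun et al. (2019) also exploit a second-order remainder, in bilinear bandits.

The case $K=1$ is related to nonlinear ridge bandits (Lattimore and Hao 2021, Huang et al. 2021, Rajaraman et al. 2024). Theorem 4(ii) adapts the packing argument used for ReLU rewards (Dong et al. 2021).

### 1.2. Notation

Let $L=\log(eT)$ and $[N]=\{1,\dots,N\}$. Unmarked norms are Euclidean. A function $M(w,a)$ has *rank at most $D$* if it is a sum of $D$ terms of the form $\alpha(w)\beta(a)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Lambda,p_l,p_h,\bar x,\bar v,\bar f$, which are defined below. They may change from line to line.

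### 1.3. Outline

Section 2 states the model and Section 3 the algorithm. Section 4 gives the upper and lower bounds, and Section 5 concludes. The electronic companion contains the remaining proofs.

## 2. Problem Formulation

### 2.1. Choice Model with Hidden Poisson Arrivals

A decision $a=(S,\mathbf p)$ consists of a set $S\subseteq[N]$ of $K$ products and a price $p_j$ for each $j\in S$. At the start of period $t\in[T]$, the retailer sees a context. It consists of product features $z_{jt}(p)\in\mathbb R^{d_z}$ and traffic basis functions $x_t(a)\in\mathbb R^{d_x}$, where $d_x,d_z\ge1$. Features may depend on price, which allows unknown price sensitivities.

A model is a triple $w=(\theta,v,f)$. Its utilities and inclusive value are
$$
u_j=v^\top z_{jt}(p_j)-p_j,\qquad I=\log\sum_{j\in S}e^{u_j}.
$$

**Arrivals.** The number of visitors is Poisson with mean $\Lambda\exp(\theta^\top x_t(a)+f(I))$.

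**Choices.** Each visitor independently buys $j\in S$ with probability $e^{u_j}/(1+e^I)$ and otherwise buys nothing.

**Observations.** The retailer sees only the sales $Y_{jt}$ for $j\in S$. Put $\phi(u)=u-\log(1+e^u)$ and $g=f+\phi$. By Poisson thinning, the sales are independent Poisson variables whose means satisfy
$$
\log\mu_{jt}(w,a)=\log\Lambda+\theta^\top x_t(a)+g(I)+u_j-I. \tag{1}
$$

**Remark 1 (Non-identifiability).** Suppose the features include an intercept. Adding $\delta$ to every utility and replacing $g$ by $g(\cdot-\delta)$ leaves (1) unchanged, although it changes both traffic and conversion. The same ambiguity arises with $f=0$ if the basis functions span $\phi(I+\delta)-\phi(I)$.

### 2.2. Retailer's Objective and Regret

Expected revenue is $R_t(w,a)=\sum_{j\in S}p_j\mu_{jt}(w,a)$. If the true model is $w^*$ and the retailer chooses $a_1,\dots,a_T$, the regret is
$$
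\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_aR_t(w^*,a)-R_t(w^*,a_t)\Big].
$$

### 2.3. Assumptions

**Assumption 1.** Every $K$-subset of $[N]$ is feasible with any prices in $[p_l,p_h]$, where $0<p_l<p_h$.

**Assumption 2.** We have $\|\theta\|\le1$, $\|v\|\le\bar v$, $\|x_t(a)\|\le\bar x$ and $\|z_{jt}(p)\|\le1$. Contexts are continuous in prices and may depend arbitrarily on earlier periods.

**Assumption 3.** Let $\mathcal I=\log K+[-3\bar v-p_h,\,3\bar v]$. The function $f$ is real on $\mathcal I$. On the set of complex points at distance less than one from $\mathcal I$, it is holomorphic and bounded by $\bar f$.

Assumption 3 covers $f=0$ and power-law market expansion. It also covers a natural nonparametric family. Suppose a customer with visit cost $\zeta$ comes with probability $1/(1+e^{\zeta-I})$, and $\zeta$ has an *arbitrary unknown* distribution on a fixed bounded interval. The average visit probability is bounded and has real part bounded away from zero on the set above. Its logarithm therefore satisfies Assumption 3.

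The assumptions imply
$$
c/K\le\mu_{jt}(w,a)\le C/K,\qquad c\le R_t(w,a)\le C. \tag{2}
$$

## 3. Algorithm

### 3.1. Likelihood Function and Weights

Let $\mathcal N$ be a minimal $1/T$-net of the model class in the distance
$$
\|\theta-\theta'\|+\|v-v'\|+\sup_{\mathcal I}|f-f'|.
$$
By Fact A in the companion, $f$ is determined to accuracy $1/(10T)$ by $CL$ bounded Chebyshev coefficients. Hence
$$
\log|\mathcal N|\le C(dL+L^2). \tag{3}
$$

Let $P_{t,w}$ be the likelihood under (1) of the sales observed in period $t$. Starting from the uniform distribution $\nu_1$ on $\mathcal N$, we update
$$
\nu_{t+1}(w)\propto\nu_t(w)\,P_{t,w}^{1/2}\,\exp\Big(\kappa\max_aR_t(w,a)\Big). \tag{4}
$$
The last factor slightly favors optimistic models.

### 3.2. Sampling and Probing

The *forecast variance* of a decision is
$$
\sigma_t^2(a)=\frac1K\sum_{j\in S}\operatorname{Var}_{w\sim\nu_t}\big(\log\mu_{jt}(w,a)\big).
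$$

> **Algorithm 1 (Sample-and-Probe).**
>
> *Input:* a number $D\ge1$. Set $\gamma=\min\{1/2,\sqrt{D\log(e|\mathcal N|)/T}\}$ and $\kappa=c_0\gamma/D$, where $c_0>0$ is a sufficiently small constant.
>
> In each period $t$:
> 1. Observe the context.
> 2. With probability $1-\gamma$, draw $w\sim\nu_t$ and offer a maximizer of $R_t(w,\cdot)$.
> 3. Otherwise, offer a maximizer of $\sigma_t^2(\cdot)$.
> 4. Observe the sales and apply (4).

The algorithm establishes what is statistically attainable. We do not claim that it runs in polynomial time.

## 4. Regret Analysis

### 4.1. Regret Bounds

**Theorem 1 (Two or more products).** *Let $2\le K\le N$. Under Assumptions 1–3, Algorithm 1 with $D=dL^2$ uses only sales and satisfies, for every $T$,*
$$
\mathcal R(T)\le C\,(d_x+d_z)\sqrt T\,\log^2(eT).
$$
*For $K=1$, the same bound is attainable if visitors are counted.*

**Remark 2.** The constant is independent of $N$ and $K$. Compared with Cai et al. (2026), the theorem removes the traffic counts and the assumption of independent, nondegenerate contexts, and it adds the unknown curve $f$. Its logarithmic factor is larger. As in their upper bound, the constant depends on $\Lambda$.

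With one product there are no sales shares. If $f=0$, price variation is a partial substitute.

**Theorem 2 (One product, log-linear traffic).** *Let $K=1$ and let Assumptions 1–2 hold. Suppose that $f=0$ is known and that product features do not depend on price. There is a constant $C$ such that Algorithm 1, run on the models with $f=0$ and with a suitable $D$, uses only sales and satisfies*
$$
\mathcal R(T)\le(d+1)^{C}\sqrt T\,\log^2(eT)\qquad\text{for all }N\text{ and }T.
$$

### 4.2. Proof Sketch

The proof of Theorem 1 has four steps. We reduce regret to a one-period inequality, bound the errors in utility differences, linearize revenue, and control the remainder. The lemmas are proved in the companion.

Fix a period and a distribution $\nu$ on $\mathcal N$ with full support, and drop the index $t$. Let $w$ and $w'$ be independent draws from $\nu$, and let $a_w$ be the decision that the algorithm offers after drawing $w$. Define
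$$
F(w,a)=\log\frac{R(w,a)}{R(w^*,a)},\qquad
\mathcal E^2=\mathbb E\,F(w,a_{w'})^2,\qquad
\sigma^2=\max_a\sigma^2(a).
$$

#### 4.2.1. Reducing Regret to a One-Period Inequality

**Lemma 1.** *Suppose that for every context and every $\nu$,*
$$
\mathbb E\,|F(w,a_w)|\le C\big[\sqrt D\,\mathcal E+D(\sigma^2+1/T)\big]. \tag{5}
$$
*Then $\mathcal R(T)\le C\sqrt{DT\log(e|\mathcal N|)}$.*

A probe may lose a constant fraction of a period's revenue. Rare probes suffice because (5) contains $\sigma^2$ and not $\sigma$.

#### 4.2.2. Bounding the Errors in Utility Differences

Let $\hat v=\mathbb E v$. For a reference vector $z_0$ with $\|z_0\|\le1$, put
$$
Q(w,a)=\frac1K\sum_{j\in S}\big[(v-\hat v)^\top(z_j(p_j)-z_0)\big]^2 .
$$

**Lemma 2.** *Let $K\ge2$, and let $z_0$ be the average feature vector of any one decision. Then $\mathbb E_wQ(w,a)\le64\sigma^2$ for every $a$.*

This is the only step that uses $K\ge2$.

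#### 4.2.3. Linearizing Revenue

**Lemma 3.** *For every $K\ge1$ and $\|z_0\|\le1$, we can write $F=M+X$, where $M$ has rank at most $CdL$ and $|X(w,a)|\le C(Q(w,a)+1/T)$.*

The lemma does not require $\theta$, $f$ or the common utility level $v^\top z_0$ to be estimated accurately.

#### 4.2.4. Bounding the Expected Regret

**Lemma 4.** *Let $F=M+X$ be square matrices indexed by $\mathcal N$, with $\operatorname{rank}M\le D_0$. Suppose that a number $s$ and a function $\chi:\mathcal N\to[1,T]$ satisfy*
$$
|X(w,w')|\le s\chi(w)\ \text{ for all }w,w',\qquad \mathbb E_w|X(w,w')|\le s\ \text{ for all }w'.
$$
*Then, with $D_1=D_0(1+\log_2T)$,*
$$
\mathbb E|F(w,w)|\le\sqrt{D_1\,\mathbb EF(w,w')^2}+s\sqrt{2D_1\,\mathbb E\chi}+s\,\mathbb E\chi .
$$

**Proof of Theorem 1.** Let $\Sigma$ be the covariance of $v$ under $\nu$, with pseudoinverse $\Sigma^+$. Put $\chi_0(w)=(v-\hat v)^\top\Sigma^+(v-\hat v)$, so that $\mathbb E\chi_0\le d_z$. By Cauchy–Schwarz and Lemma 2,
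$$
Q(w,a)\le\chi_0(w)\,\mathbb E_{w'}Q(w',a)\le64\sigma^2\chi_0(w).
$$
Also $Q\le C$. By Lemmas 2 and 3, the matrix $F(w,a_{w'})$ therefore meets the conditions of Lemma 4 with
$$
D_0=CdL,\qquad s=C(\sigma^2+1/T),\qquad\chi=\min\{T,1+\chi_0\}.
$$
This gives (5) with $D=dL^2$. Lemma 1 and (3) give the regret bound.

Now let $K=1$ and suppose visitors are counted. The number of non-buyers is an independent Poisson variable with mean $\mu_0\in[c,C]$. Include it as a second count in the likelihood and in the forecast variance. Since $u_j=\log\mu_j-\log\mu_0$, the conclusion of Lemma 2 holds with $z_0=0$. The rest of the proof is unchanged. ∎

#### 4.2.5. The Case of One Product

In the setting of Theorem 2, write $y_w(j,p)$ for the log mean sales of product $j$ at price $p$. Put $\bar y=\mathbb E_wy_w$ and
$$
e(w,j)=\operatorname{avg}_{p\in[p_l,p_h]}|y_w(j,p)-\bar y(j,p)|,
$$
where the average is with respect to Lebesgue measure. Then $\mathbb E_we(w,j)^2\le\sigma^2$ for every $j$.

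**Lemma 5.** *There is an integer constant $C_1$ such that the following holds with $n=(d+1)^{C_1}$. Let $\Delta\in(0,1]$. Suppose that models $w_k$ and decisions $a_k=(j_k,p_k)$, for $k\in[n]$, satisfy $|F(w_k,a_k)|\ge\Delta$ for every $k$. Then for some $i\ne k$,*
$$
|F(w_i,a_k)|>\frac{\Delta}{4n}\qquad\text{or}\qquad e(w_i,j_k)^2>\frac{\Delta}{8n}.
$$

**Proof of Theorem 2.** Suppose the event $|F(w,a_w)|\ge\Delta$ has probability $\alpha>0$. Draw $n$ independent models conditioned on this event, and apply Lemma 5 to them and their optimal decisions. A union bound and Markov's inequality give
$$
1\le n^2\left[\frac{16n^2\mathcal E^2}{\alpha^2\Delta^2}+\frac{8n\sigma^2}{\alpha\Delta}\right].
$$
Hence $\alpha\Delta\le6n^2\mathcal E+16n^3\sigma^2$. Summing over dyadic $\Delta\in[1/T,1]$ and using $|F|\le C$ proves (5) with $D=n^4L^2$. Lemma 1 and (3) complete the proof. ∎

### 4.3. Lower Bounds

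All instances in this section have contexts that are constant over time. The first bound follows from the standard hypercube argument (Lattimore and Szepesvári 2020, Chapter 24). It shows that Theorem 1 is optimal up to logarithmic factors.

**Theorem 3 (With traffic counts).** *Fix $K\ge1$ and let $T\ge d^2$. For every policy, even one that counts visitors, some instance with $f=0$ has $\mathcal R(T)\ge c\,d\sqrt T$. Here $c$ may also depend on $K$.*

The next theorem shows that the condition $K\ge2$ cannot be dropped.

**Theorem 4 (One product, sales only).** *Let $K=1$, $\Lambda=1$, $[p_l,p_h]=[2,3]$ and $\bar x=\bar v=b\ge1$. The following statements hold for every policy that observes only sales, on instances whose product features do not depend on price.*

*(i) Let $d_x=d_z=r+r^2$ with $r$ sufficiently large, and let $T\ge r^{30}$. Some instance with $f=0$ has*
$$
\mathcal R(T)\ge c\,\frac{d^{13/12}}{\log^2d}\,\sqrt T .
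$$

*(ii) Let $\bar f\ge3b+4$ and $d_x=d_z\ge C\log(eT)$. Some instance with a known, increasing $f$ has*
$$
\mathcal R(T)\ge c\,T^{\,1-\frac12e^{-b/2}} .
$$

**Remark 3.** The exponent in (ii) exceeds $0.69$ at $b=1$ and tends to one as $b$ grows. In both parts, Theorem 1 restores the rate $\tilde O(d\sqrt T)$ if the retailer either counts visitors or has a two-product shelf.

## 5. Conclusion

When at least two products are offered, sales data give the same minimax regret as full traffic data, up to logarithmic factors. This holds even when traffic and conversion can never be told apart. With one product, traffic counts save a polynomial factor in the dimension under log-linear traffic, and they save a power of the horizon under market expansion.

Three questions remain open. We have not determined the exact exponent of $d$ when $K=1$ and $f=0$. Our bounds treat $\Lambda$ as fixed, so they do not describe markets whose size grows with the horizon. Finally, it would be useful to attain Theorem 1 with a computationally efficient policy.

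---

# Electronic Companion

Sections EC.2–EC.6 prove Lemmas 1–5. Sections EC.7–EC.9 prove the lower bounds.

## EC.1. Preliminaries

We use three classical results. The constants in Facts A and B depend only on the sets involved and on the bound for the function.

**Fact A** (Trefethen 2013, Chapter 8). Suppose a function is holomorphic and bounded within a fixed distance of a compact interval. Then its Chebyshev coefficients decay geometrically, and its degree-$k$ truncation has error at most $Ce^{-ck}$ on the interval. This error bound is unchanged by translating the interval. On a fixed interval, the monomial coefficients of the truncation have absolute sum at most $C^{k+1}$.

**Fact B** (two-constants theorem; Ransford 1995, Section 4.3). Suppose $h$ is holomorphic and bounded on a domain that contains a given nondegenerate segment and a given compact set. If $|h|\le\varepsilon\le1$ on the segment, then $|h|\le C\varepsilon^c$ on the compact set.

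**Fact C** (Vershynin 2018, Section 8.3). For a class of sets of VC dimension $V$, the expected uniform deviation between a distribution and the empirical measure of $N$ independent samples is at most $C\sqrt{V/N}$.

## EC.2. Proof of Lemma 1

If $\gamma=1/2$, the claim follows from $\mathcal R(T)\le CT$. Assume $\gamma<1/2$, and define
$$
\Delta_t(w)=\max_aR_t(w,a)-\max_aR_t(w^*,a),
$$
$$
H_t(w,a)=\frac12\sum_{j\in S}\Big(\sqrt{\mu_{jt}(w,a)}-\sqrt{\mu_{jt}(w^*,a)}\Big)^2 .
$$
Condition on the past and the current context. Let $\mathcal H_t$ be the expectation of $H_t(w,a_t)$ when $w\sim\nu_t$ is drawn independently of $a_t$.

**One-period regret.** By (2), $H_t$ is bounded, and it is within constant factors of
$$
\frac1K\sum_{j\in S}\big(\log\mu_{jt}(w,a)-\log\mu_{jt}(w^*,a)\big)^2 .
$$
Consequently $\mathbb E_wH_t(w,a)\ge c\,\sigma_t^2(a)$, and Cauchy–Schwarz gives $F(w,a)^2\le CH_t(w,a)$. The two branches of the algorithm therefore give
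$$
\mathcal H_t\ge c(\mathcal E^2+\gamma\sigma^2).
$$

The conditional regret in period $t$ is at most
$$
C\gamma-\mathbb E_w\Delta_t(w)+\mathbb E_w\big[R_t(w,a_w)-R_t(w^*,a_w)\big].
$$
The last term is at most $C\,\mathbb E|F(w,a_w)|$. By (5) and $\sqrt D\,\mathcal E\le\gamma+D\mathcal E^2/\gamma$, the conditional regret is at most
$$
C\gamma+\frac{CD}{T}+\frac{CD}{\gamma}\mathcal H_t-\mathbb E_w\Delta_t(w). \tag{EC.1}
$$

**Potential.** Let
$$
Z_t=\sum_{w\in\mathcal N}\nu_1(w)\prod_{s\le t}\big(P_{s,w}/P_{s,w^*}\big)^{1/2}e^{\kappa\Delta_s(w)},\qquad Z_0=1 .
$$
Given $a_t$, the Poisson likelihoods satisfy $\mathbb E(P_{t,w}/P_{t,w^*})^{1/2}=e^{-H_t(w,a_t)}$. For small $c_0$ we have $\kappa|\Delta_t|\le1$, so
$$
e^{\kappa\Delta_t-H_t}\le1+\kappa\Delta_t+C\kappa^2-cH_t .
$$
Using $\log y\le y-1$ and (4), the conditional expectation of $\log(Z_t/Z_{t-1})$ is at most $\kappa\,\mathbb E_w\Delta_t(w)+C\kappa^2-c\mathcal H_t$.

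For a lower bound on $Z_T$, keep only the net point nearest to $w^*$. Its log means are within $C/T$ of the true ones. In each period, its KL divergence from the truth and its value of $|\Delta_t|$ are thus at most $C/T$. It follows that $\mathbb E\log Z_T\ge-\log|\mathcal N|-C$, and hence
$$
\mathbb E\sum_t\Big[\frac c\kappa\mathcal H_t-\mathbb E_w\Delta_t(w)\Big]\le\frac{C\log(e|\mathcal N|)}{\kappa}+C\kappa T .
$$
For small $c_0$, the coefficient $c/\kappa$ exceeds the coefficient of $\mathcal H_t$ in (EC.1). Therefore
$$
\mathcal R(T)\le C\big(\gamma T+D+D\log(e|\mathcal N|)/\gamma\big).
$$
The choice of $\gamma$ gives the claim. ∎

## EC.3. Proof of Lemma 2

Let $\bar u(a)$ be the average utility of the products in decision $a$, and let $\operatorname{sd}$ denote standard deviation under $\nu$. By (1), the vector $(u_j-\bar u(a))_{j\in S}$ is obtained by centering $(\log\mu_j)_{j\in S}$. Centering is an orthogonal projection, so
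$$
\frac1K\sum_{j\in S}\operatorname{Var}\big(u_j-\bar u(a)\big)\le\sigma^2 . \tag{EC.2}
$$

Suppose $a$ and $a'$ share at least $K/3$ product–price pairs. For each shared pair $j$,
$$
\operatorname{sd}\big(\bar u(a)-\bar u(a')\big)\le\operatorname{sd}\big(u_j-\bar u(a)\big)+\operatorname{sd}\big(u_j-\bar u(a')\big).
$$
Averaging over the shared pairs and using (EC.2) bounds the left side by $2\sqrt3\,\sigma$.

Let $a^0$ be the decision that defines $z_0$. List the products of $a$ and of $a^0$ in $K$ slots so that each common product occupies the same slot in both lists. Form $a'$ from the first $\lfloor K/2\rfloor$ slots of $a$ and the remaining slots of $a^0$, keeping their prices. The products of $a'$ are distinct, so $a'$ is feasible.

Since $K\ge2$, the decision $a'$ shares at least $\lfloor K/2\rfloor\ge K/3$ pairs with each of $a$ and $a^0$. Hence $\operatorname{sd}(\bar u(a)-\bar u(a^0))\le4\sqrt3\,\sigma$. Finally,
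$$
\mathbb E_wQ(w,a)=\frac1K\sum_{j\in S}\operatorname{Var}\big(u_j-\bar u(a^0)\big)\le(1+4\sqrt3)^2\sigma^2\le64\sigma^2 .\qquad∎
$$

## EC.4. Proof of Lemma 3

Put $b=(v-\hat v)^\top z_0$ and $\delta_j=(v-\hat v)^\top(z_j(p_j)-z_0)$. If $\hat u$ is the utility vector under $\hat v$, then $u_j=\hat u_j+b+\delta_j$. Write $\operatorname{lse}(u)=\log\sum_je^{u_j}$. By (1),
$$
\log R(w,a)=\log\Lambda+\theta^\top x(a)+\Psi(1),
$$
where
$$
\Psi(s)=g\big(b+\operatorname{lse}(\hat u+s\delta)\big)+\operatorname{lse}(\hat u+\log\mathbf p+s\delta)-\operatorname{lse}(\hat u+s\delta).
$$

For $s\in[0,1]$, each $b+\hat u_j+s\delta_j$ lies in $[-3\bar v-p_h,3\bar v]$, so the argument of $g$ lies in $\mathcal I$. The function $g$ is holomorphic and bounded by $C$ within distance one of $\mathcal I$. Cauchy's estimate therefore bounds $g'$ and $g''$ on $\mathcal I$.

The first two $s$-derivatives of each $\operatorname{lse}$ term are the mean and variance of $\delta$ under weights that are at most $C/K$. Hence $|\Psi''|\le CQ$, and $|\Psi(1)-\Psi(0)-\Psi'(0)|\le CQ$.

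Let $\hat I(a)=\operatorname{lse}(\hat u)$. There are functions $\beta_0,\beta_1,\beta_2$ of $a$ alone, with $\|\beta_1\|\le2$, such that
$$
\Psi(0)+\Psi'(0)=g\big(b+\hat I(a)\big)+g'\big(b+\hat I(a)\big)(v-\hat v)^\top\beta_1(a)+\beta_0(a)+(v-\hat v)^\top\beta_2(a).
$$

The value $\hat I(a)$ lies in $\log K+[-\bar v-p_h,\bar v]$, and $|b|\le2\bar v$. By Fact A, both $g(b+\cdot)$ and $g'(b+\cdot)$ are within $1/T$ of polynomials of degree $CL$ on this interval. The coefficients of these polynomials depend on $w$ but not on $a$.

Substituting the polynomials changes the last display by at most $C/T$ and gives it rank at most $Cd_zL$. The remaining terms of $F$ are $\theta^\top x(a)$ and $\log\Lambda-\log R(w^*,a)$. They add at most $d_x+1$ to the rank. ∎

## EC.5. Proof of Lemma 4

Write $w\sim w'$ if $\lfloor\log_2\chi(w)\rfloor=\lfloor\log_2\chi(w')\rfloor$. The matrix with entries
$$
\sqrt{\nu(w)\nu(w')}\,M(w,w')\,\mathbf 1\{w\sim w'\}
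$$
is block diagonal and has rank at most $D_1$. The sum of its absolute diagonal entries is at most its nuclear norm, which is at most $\sqrt{D_1}$ times its Frobenius norm. Thus
$$
\mathbb E|M(w,w)|\le\sqrt{D_1\,\mathbb EF(w,w')^2}+\sqrt{D_1\,\mathbb E\big[X(w,w')^2\mathbf 1\{w\sim w'\}\big]} .
$$
If $w\sim w'$, then $|X(w,w')|\le2s\chi(w')$. Integrating first over $w$ gives
$$
\mathbb E\big[X(w,w')^2\mathbf 1\{w\sim w'\}\big]\le2s\,\mathbb E\big[\chi(w')|X(w,w')|\big]\le2s^2\,\mathbb E\chi .
$$
Adding $\mathbb E|X(w,w)|\le s\,\mathbb E\chi$ completes the proof. ∎

## EC.6. Proof of Lemma 5

Put $\varepsilon=\sqrt{\Delta/(8n)}$. Suppose, for a contradiction, that $|F(w_i,a_k)|\le\Delta/(4n)$ and $e(w_i,j_k)\le\varepsilon$ for all $i\ne k$. We will approximate the columns of the matrix $F(w_i,a_k)$ by polynomials of constant degree in $(\theta,v)$.

**Step 1: Price shifts of $\phi$ approximately span all powers.** For $|A|\le\bar v$, write $\tau=A/(2\bar v)$. We claim that there is a constant $c_2>0$ with the following property. For each $l\ge1$, some number $b_l$ and some bounded function $\psi_l$ satisfy
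$$
\sup_{|A|\le\bar v}\big|\tau^l-b_l-\operatorname{avg}_p\psi_l(p)\phi(A-p)\big|+\varepsilon\|\psi_l\|_\infty\le C\varepsilon^{c_2}. \tag{EC.3}
$$

Write the supremum as a maximum over signed measures $\lambda$ on $[-\bar v,\bar v]$ of total variation at most one. This set is convex and weak-* compact, so the minimax theorem applies. The infimum of the left side of (EC.3) equals the largest value of $\int\tau^l\,d\lambda$ over those $\lambda$ that satisfy
$$
\int d\lambda=0,\qquad\operatorname{avg}_p\Big|\int\phi(A-p)\,d\lambda(A)\Big|\le\varepsilon .
$$

For such a $\lambda$, let $h(\zeta)=\int\log(1+\zeta e^{-A})\,d\lambda(A)$. This function is holomorphic and bounded on $\{\operatorname{Re}\zeta>-e^{-\bar v}/2,\ |\zeta|<2e^{p_h}\}$, and $h(e^p)=-\int\phi(A-p)\,d\lambda$. On $[e^{p_l},e^{p_h}]$, it is Lipschitz and has $L^1$ norm at most $C\varepsilon$. Hence $|h|\le C\sqrt\varepsilon$ there.

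By Fact B, $|h|\le C\varepsilon^c$ on a fixed disc around zero. Cauchy's estimate for the Taylor coefficients of $h$, together with $\int d\lambda=0$, gives
$$
\Big|\int e^{-qA}\,d\lambda\Big|\le C^{q+1}\varepsilon^c\qquad\text{for every integer }q\ge0 .
$$

The function $y\mapsto(-\log y/(2\bar v))^l$ is holomorphic and bounded by one on a neighborhood of $[e^{-\bar v},e^{\bar v}]$ that does not depend on $l$. Approximating it to degree $q$ by Fact A and substituting $y=e^{-A}$ gives
$$
\Big|\int\tau^l\,d\lambda\Big|\le Ce^{-cq}+C^{q+1}\varepsilon^c .
$$
Taking $q$ to be the integer part of a small multiple of $\log(1/\varepsilon)$ proves (EC.3).

**Step 2: Affine approximations and their residuals.** Fix a column $k$. Put $A=v^\top z_{j_k}$ and $\tau=A/(2\bar v)$. By Fact A, $\phi(A-p_k)$ is within $\varepsilon^2$ of a polynomial $\Pi_k(\tau)$ of degree $m=\lceil C\log(1/\varepsilon)\rceil$. Its coefficients have absolute sum at most $\varepsilon^{-C_2}$, for a constant $C_2$.

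Define $U_0=1$ and, for $1\le l\le m$,
$$
U_l=b_l+\operatorname{avg}_p\psi_l(p)\big[\bar y(j_k,p)-\log\Lambda-\theta^\top x(j_k,p)\big].
$$
Each $U_l$ is affine in $\theta$. The bracket differs from $\phi(A-p)$ by $\bar y(j_k,p)-y_w(j_k,p)$. By (EC.3), it follows that $|U_l-\tau^l|\le C\varepsilon^{c_2}$ at every $w_i$ with $i\ne k$.

The residuals $\rho_l=\tau U_l-U_{l+1}$, for $0\le l<m$, are polynomials of degree at most two in $(\theta,v)$. Let $r_{ik}$ be the value of $\sum_l|\rho_l|$ at $w_i$. Then $r_{ik}\le Cm\varepsilon^{c_2}$ for $i\ne k$. Since $\varepsilon\le(d+1)^{-C_1/2}$, a sufficiently large $C_1$ ensures that
$$
r_{ik}\le\eta:=\varepsilon^{c_2/2}\quad(i\ne k),\qquad(d+1)^2\eta\le\varepsilon^{c_2/4}.
$$

**Step 3: Most diagonal residuals are also small.** We claim that at most $(d+1)^2$ indices $k$ have $r_{kk}>(d+1)^2\eta$.

Otherwise, take $(d+1)^2+1$ such indices. For each of them, form the polynomial $\sum_l\pm\rho_l$ of column $k$, with signs chosen so that its value at $w_k$ is $r_{kk}$. Evaluating these polynomials at the selected models gives a strictly diagonally dominant matrix, which is invertible. This is impossible, because polynomials of degree at most two in $d$ variables span a space of dimension at most $(d+1)^2$.

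Discard the exceptional indices. All remaining pairs, including those on the diagonal, satisfy $r_{ik}\le\varepsilon^{c_2/4}$.

**Step 4: Amplifying the accuracy.** Telescoping gives the identity
$$
\tau^l=U_l+\sum_{q<l}\tau^{l-1-q}\rho_q .
$$
We iterate it, as in a Neumann series. Set $U^{(0)}_l=0$ and
$$
U_l^{(s+1)}=U_l+\sum_{q<l}U^{(s)}_{l-1-q}\,\rho_q .
$$
By induction, $U_l^{(s)}$ has degree at most $2s$ in $(\theta,v)$, and $\max_{l\le m}|\tau^l-U_l^{(s)}|\le r_{ik}^s$ at $w_i$.

Take $s=\lceil4(C_2+2)/c_2\rceil$, which does not depend on $C_1$. Replace each power $\tau^l$ in $\Pi_k$ by $U_l^{(s)}$, and add the affine function $\log\Lambda+\theta^\top x(a_k)-y_{w^*}(j_k,p_k)$. The result is a polynomial $G_k$ of degree at most $2s$. For all remaining $i$ and $k$,
$$
|G_k(w_i)-F(w_i,a_k)|\le\varepsilon^2+\varepsilon^{-C_2+sc_2/4}\le2\varepsilon^2=\frac{\Delta}{4n}.
$$

The matrix $G_k(w_i)$ thus has diagonal entries of size at least $3\Delta/4$ and other entries of size at most $\Delta/(2n)$. It is strictly diagonally dominant, so its rank is at least $n-(d+1)^2$. Its rank is also at most $(d+1)^{2s}$. This is a contradiction once $C_1\ge2s+2$. ∎

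## EC.7. Proof of Theorem 3

Let $r=\max\{d_x,d_z\}$. The catalog contains $K$ products for each label in $\{\pm1\}^r$. Write $\epsilon_j$ for the label of product $j$. For $\omega\in\{\pm1\}^r$ and a small constant $c_1>0$, define an instance as follows.

- If $r=d_x$, take $v=0$, $\theta=c_1\sqrt{r/T}\,\omega$ and $x(a)=\frac{\bar x}{K\sqrt r}\sum_{j\in S}\epsilon_j$.
- Otherwise, take $\theta=0$, $v=c_1\sqrt{r/T}\,\omega$ and $z_j=\epsilon_j/\sqrt r$.

The norm bounds hold because $T\ge r^2$.

For a fixed $S$, the best revenue per visitor $\varrho$ solves $\varrho=\max_{\mathbf p}\sum_{j\in S}(p_j-\varrho)e^{v^\top z_j-p_j}$. Equal prices are therefore optimal, and
$$
\varrho=\max_p\frac{pVe^{-p}}{1+Ve^{-p}},\qquad V=\sum_{j\in S}e^{v^\top z_j}.
$$
This quantity increases in $V$ with slope at least $c$. Let $M_l(S)$ be the fraction of offered products whose $l$th sign differs from $\omega_l$. In both cases, the regret in one period is at least $cc_1T^{-1/2}\sum_lM_l(S)$.

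Flipping $\omega_l$ changes every log mean, including that of the non-buyers, by at most $Cc_1T^{-1/2}$. The KL divergence between the two laws of the history is thus at most $Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$.

Flipping $\omega_l$ also replaces $M_l$ by $1-M_l$. Hence $\mathbb E\sum_tM_l(S_t)\ge T/4$ on average over $\omega$. Summing over $l$ proves the theorem. ∎

## EC.8. Proof of Theorem 4(i)

We let traffic cancel the low-order response of conversion, which leaves a quartic signal. A nearly orthogonal catalog then prevents the policy from amplifying this signal adaptively. Throughout, $o(1)$ refers to $r\to\infty$ and is uniform over policies and over $T\ge r^{30}$.

Set
$$
m=r^{1/3},\quad N=\lceil e^m\rceil,\quad\varrho^2=\frac{6m}r,\quad q=2\lceil2\log r\rceil,\quad B=5e\sqrt q,\quad\eta^2=\frac{m}{10B^8T}.
$$
In particular, $\eta\le r^{-14}$.

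### EC.8.1. Adversarial Construction

Let $\mathcal C$ be the class of intersections of four sets $\{\xi\in\mathbb R^r:P(\xi)\ge0\}$, where each $P$ is a polynomial of degree at most eight. Its VC dimension is at most $Cr^8$.

Draw $\xi_1,\dots,\xi_N$ independently from $N(0,I_r)$, and put $e_j=\xi_j/\|\xi_j\|$. With positive probability, all of the following hold.

- (a) $\sqrt r/2\le\|\xi_j\|\le2\sqrt r$ for every $j$.
- (b) $|e_i^\top e_j|\le\varrho$ for all $i\ne j$.
- (c) The empirical measure of the $\xi_j$ is within $Cr^4/\sqrt N$ of $N(0,I_r)$ on every set in $\mathcal C$.

Indeed, (a) fails with probability at most $2Ne^{-cr}$, and (b) fails with probability at most $N^2e^{-r\varrho^2/2}=o(1)$. Property (c) holds with probability at least $1/2$ by Fact C. Fix vectors with these properties.

Write $\phi_k(p)=\phi^{(k)}(-p)/k!$ and $\alpha=-\phi_3(2)/(2\phi_2(2))$. In the expansion of $\phi(-2+y+\alpha y^2)$ in powers of $y$, the cubic coefficient vanishes. With $s=-\phi''(-2)\in(0,1/4]$, we have
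$$
\phi_2(2)=-\frac s2,\qquad\phi_3(2)^2=\frac{s^2(1-4s)}{36},\qquad\phi_4(2)=-\frac{s(1-6s)}{24}.
$$
The quartic coefficient is therefore
$$
\kappa_4=\phi_4(2)-\frac{5\phi_3(2)^2}{4\phi_2(2)}=\frac{s(1-s)}{36}>0 .
$$

Define $\delta>0$ by $\kappa_4\delta^4=\eta$. For a small constant $c_3>0$, take
$$
z_j=\frac{(e_j,\ e_j\otimes e_j)}{\sqrt2},\qquad
x(j,p)=c_3\big(\phi_1(p)e_j,\ [\alpha\phi_1(p)+\phi_2(p)]\,e_j\otimes e_j\big).
$$
Instance $i\in[N]$ has
$$
v=\sqrt2\,(\delta\xi_i,\ \alpha\delta^2\xi_i\otimes\xi_i),\qquad\theta=-c_3^{-1}(\delta\xi_i,\ \delta^2\xi_i\otimes\xi_i).
$$
Assumption 2 holds because $\delta\sqrt r=o(1)$.

Put $y=\delta\xi_i^\top e_j$. Then $v^\top z_j=y+\alpha y^2$, and $\theta^\top x(j,p)$ cancels the linear and quadratic terms of $\phi(-p+y+\alpha y^2)$. Hence
$$
\log\mu(j,p)=\phi(-p)+\eta(\xi_i^\top e_j)^4+O\big(|y|^5+(p-2)|y|^3\big). \tag{EC.4}
$$
Moreover, the derivative of log revenue in $p$ is
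$$
\frac1p-\frac{e^p}{1+e^p}+O(|y|^3)\le-\frac14 .
$$
Thus price $2$ is optimal for every product, and
$$
\mathcal R(T)\ge c\,\mathbb E\sum_t(p_t-2). \tag{EC.5}
$$

For $\xi\in\mathbb R^r$, write $W_t=\xi^\top e_{j_t}$, where $j_t$ is the product offered in period $t$. We use three auxiliary laws for the history, defined by the log mean of sales in period $t$:

- $P_0$ has log mean $\phi(-p_t)$.
- $P_\xi$ has log mean $\phi(-p_t)+\eta W_t^4$.
- $\bar P_\xi$ has log mean $\phi(-p_t)+\eta h(W_t)$, where $h(u)=\min\{u^4,B^4\}$.

Let $V(\xi)=\eta^2\sum_tW_t^8$. The main task is to prove
$$
\frac1N\sum_{i=1}^NP_{\xi_i}\big(V(\xi_i)\le m/5\big)\ge1-o(1). \tag{EC.6}
$$
For this purpose we may condition on the policy's random seed and treat the policy as deterministic.

### EC.8.2. A Gaussian Parameter Cannot Be Located

Draw a new $\xi\sim N(0,I_r)$ and generate the history from $\bar P_\xi$. All Poisson means $\bar\mu_t$ are then at most one. Call period $t$ *fresh* if product $j_t$ was offered fewer than $\varrho^2T$ times before period $t$.

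Fix $t$. The derivative, in direction $e_j$, of the log likelihood of the first $t-1$ periods is
$$
S_j=\sum_{s<t}\eta\,h'(W_s)\,(e_{j_s}^\top e_j)\,(Y_s-\bar\mu_s).
$$
Obtain $S_j^\circ$ from $S_j$ by deleting the terms with $j_s=j$ after the first $\lfloor\varrho^2T\rfloor$ of them. If $t$ is fresh, then $S_{j_t}=S_{j_t}^\circ$.

Given $\xi$, the sum $S_j^\circ$ is a martingale transform of centered Poisson variables. Its coefficients are at most $4\eta B^3\le1/m$ in absolute value. By (b), their squares sum to at most $32\eta^2B^6\varrho^2T\le1/m$.

A Poisson variable $Y$ with mean $\mu\le1$ satisfies $\mathbb Ee^{u(Y-\mu)}\le e^{u^2}$ for $|u|\le1$. Hence $\mathbb Ee^{\pm mS_j^\circ}\le e^m$. A union bound over the $N$ products gives $\mathbb P(\max_j|S_j^\circ|>3+u)\le e^{-mu}$ for $u\ge0$. Since $q\le m$ for large $r$,
$$
\big\|\max_j|S_j^\circ|\big\|_{L^q}\le4 .
$$

We now integrate by parts, as in the proof of the van Trees inequality (Gill and Levit 1995). Each sales history before period $t$ determines $j_t$ and the indicator $\mathbf 1_t$ that $t$ is fresh. The probability of that history is a Lipschitz function of $\xi$. Gaussian integration by parts in direction $e_{j_t}$, summed over histories, gives
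$$
\mathbb E[W_t^q\mathbf 1_t]=(q-1)\,\mathbb E[W_t^{q-2}\mathbf 1_t]+\mathbb E[W_t^{q-1}S_{j_t}\mathbf 1_t].
$$
Let $X=\|W_t\mathbf 1_t\|_{L^q}$, which is finite because $|W_t|\le\|\xi\|$. Hölder's inequality gives $X^q\le qX^{q-2}+4X^{q-1}$. Hence $X\le\sqrt q+4\le B/e$, and
$$
\mathbb E\big[W_t^8\,\mathbf 1\{|W_t|>B\}\,\mathbf 1_t\big]\le B^8e^{-q}\le B^8r^{-4}.
$$

The total number of offers of a product is at most $\varrho^{-2}\le r$ times its number of fresh offers. Also, $W_t$ is the same in all periods in which that product is offered. Consequently,
$$
\mathbb E\sum_tW_t^8\,\mathbf 1\{|W_t|>B\}\le TB^8r^{-3}. \tag{EC.7}
$$

This has two consequences. First, since $\eta^2B^8T=m/10$, Markov's inequality shows that $V(\xi)\le m/5$ with probability $1-o(1)$.

Second, if $\|\xi\|\le2\sqrt r$, then $\eta W_t^4\le1$. The chain rule for KL divergence and (EC.7) then give
$$
\mathbb E_\xi\big[\mathbf 1\{\|\xi\|\le2\sqrt r\}\,\mathrm{KL}(\bar P_\xi\,\|\,P_\xi)\big]\le C\eta^2TB^8r^{-3}=o(1).
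$$
By Pinsker's inequality,
$$
\mathbb E_\xi\big[\mathbf 1\{\|\xi\|\le2\sqrt r\}\,P_\xi(V(\xi)\le m/5)\big]\ge1-o(1). \tag{EC.8}
$$

### EC.8.3. Transfer to the Catalog

The policy knows the catalog, so passing from (EC.8) to (EC.6) requires a bound that is uniform over histories.

Write $s_t=\eta W_t^4$, $\mu^0_t=e^{\phi(-p_t)}$ and $\mu_t=\mu_t^0e^{s_t}$. If $\|\xi\|\le2\sqrt r$, then $\sum_ts_t^3\le T(16\eta r^2)^3=o(1)$. Uniformly over histories,
$$
\log\frac{dP_\xi}{dP_0}=\Phi(\xi)+o(1),\qquad
\Phi(\xi)=\sum_t\Big[(Y_t-\mu_t^0)s_t-\tfrac12\mu_t^0s_t^2\Big].
$$
For every fixed history, $\Phi$ and $V$ are polynomials in $\xi$ of degree at most eight.

We have $\Phi\le\sum_t(Y_t-\mu_t)s_t+V$. Under $P_\xi$, stop the martingale on the right just before $\sum_ts_t^2$ would exceed $m/5$. Its variance is then at most $m/5$. By Chebyshev's inequality,
$$
P_\xi(V\le m/5,\ \Phi>2m/5)\le5/m .
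$$

Define
$$
\Gamma(\xi)=e^{\Phi(\xi)}\,\mathbf 1\big\{\Phi(\xi)\le2m/5,\ V(\xi)\le m/5,\ \|\xi\|^2\le4r\big\}.
$$
By (EC.8) and a change of measure, $\mathbb E_{P_0}\mathbb E_\xi\Gamma(\xi)\ge1-o(1)$.

For every history and every $u>0$, the set $\{\Gamma\ge u\}$ belongs to $\mathcal C$. Integrating (c) over $u$ gives
$$
\Big|\frac1N\sum_i\Gamma(\xi_i)-\mathbb E_\xi\Gamma(\xi)\Big|\le e^{2m/5}\,Cr^4e^{-m/2}=o(1).
$$
Thus $N^{-1}\sum_i\mathbb E_{P_0}\Gamma(\xi_i)\ge1-o(1)$. Changing measure from $P_0$ to each $P_{\xi_i}$ proves (EC.6).

### EC.8.4. Bounding the Regret

By (EC.6), some $i$ has $P_{\xi_i}(V(\xi_i)\le m/5)\ge1-o(1)$. We show that the regret on instance $i$ is at least $c\eta r^2T$. We may assume that it is at most $\eta r^2T$.

By (EC.4) and (EC.5), the KL divergence from the law of instance $i$ to $P_{\xi_i}$ is at most
$$
C\big(T\delta^{10}r^5+\delta^6r^3\cdot\eta r^2T\big)\le Cm\,\delta^2r^5=o(1).
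$$
Here we used $T\delta^8\le Cm$ and $\delta^2\le Cr^{-7}$. Hence $V(\xi_i)\le m/5$ with probability at least $1/2$ on instance $i$. On this event, Cauchy–Schwarz gives $\sum_t\eta W_t^4\le\sqrt2\,B^4\eta T$.

By (EC.4), at the optimal price $2$, the log revenue of product $j$ exceeds $\log2+\phi(-2)$ by $(1+o(1))\,\eta(\xi_i^\top e_j)^4$. By (a), this excess is at least $\eta r^2/32$ for product $i$. Therefore
$$
\mathcal R(T)\ge c\,\eta T(r^2-CB^4)\ge c\,\eta r^2T\ge c\,\frac{r^{13/6}}{\log^2r}\sqrt T .
$$
Since $d=2(r+r^2)$, this proves the claim. ∎

## EC.9. Proof of Theorem 4(ii)

In dimension $C\log(eT)$, there are $N=4T$ unit vectors $z_j$ with $z_i^\top z_j\le1/2$ for all $i\ne j$. Use them as product features, and let $x(j,p)=bz_j$. Instance $i$ has $v=bz_i$ and $\theta=-z_i$.

Put $\varepsilon_0=1/(10\sqrt T)$ and $\varepsilon=\varepsilon_0^{\exp(-b/2)}$. Since $b\ge1$, we have $\varepsilon\ge2\varepsilon_0$. All instances use the increasing curve
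$$
f(I)=\log(1+e^I)+G(I),\qquad G(I)=\exp\big(-e^{\,b-2-I}\log(1/\varepsilon)\big).
$$
We have $|G|\le1$ when $|\operatorname{Im}I|<1$, so Assumption 3 holds with $\bar f=3b+4$.

On instance $i$, equation (1) becomes
$$
\log\mu(j,p)=-p+G(bz_i^\top z_j-p).
$$
The last term equals $\varepsilon$ when $j=i$ and $p=2$. For $j\ne i$, it lies in $[0,\varepsilon_0]$ at every feasible price.

Consider the reference law under which every product has log mean $-p$. The policy offers at most $T$ of the $4T$ products. Under this law, some product $i$ is therefore never offered with probability at least $3/4$.

Modify instance $i$ by giving product $i$ its reference sales law. This does not change the probability that $i$ is never offered. The KL divergence from the reference law to the modified law is at most $T\varepsilon_0^2=1/100$. By Pinsker's inequality, on instance $i$ the policy never offers product $i$ with probability at least $1/2$.

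The function $pe^{-p}$ is maximized on $[2,3]$ at $p=2$. On the event above, each period thus loses at least $2e^{-2}(e^{\varepsilon}-e^{\varepsilon_0})\ge c\varepsilon$. Hence
$$
\mathcal R(T)\ge c\,\varepsilon T\ge c\,T^{\,1-\frac12e^{-b/2}}.\qquad∎
$$
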